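\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{Infinite-dimensional Convex Cones: Maximal Chains\\
and Representation by Step-linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorokhovik proved that in an arbitrary real vector space the asymmetric conical halfspaces are exactly the positivity sets of step-linear functions, and that a family of such functions determines any asymmetric convex cone together with its associated subspace. We give a short self-contained proof of both results. First, we show that if no convex cone lies strictly between two nested convex cones containing the origin, then their lineality spaces differ by at most one dimension. Next, we read a step-linear function off a maximal chain of convex cones. Both representations follow at once. The argument needs no extension of the cone to a halfspace, no decomposition into open components or Archimedean classes, and no previously known separation theorem.
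\end{abstract}

\noindent\textbf{Keywords:} Convex cone, Conical halfspace, Maximal chain, Step-linear function

\smallskip
\noindent\textbf{MSC Classification:} 52A05, 06F20

\section{Introduction}\label{sec1}

Descriptions of convex cones by linear inequalities are basic to optimization and to the theory of ordered vector spaces. For general cones such descriptions are unavailable: in infinite dimensions a proper convex cone may admit no nonzero nonnegative linear function at all (see, e.g., \cite[Example 3.8]{Scott}). One therefore turns to linearly ordered families of linear functions, read lexicographically. Hausner and Wendel \cite{HW} described totally ordered vector spaces in this way, and Klee \cite{Klee} described semispaces. Gorokhovik and Shinkevich \cite{GS} treated arbitrary halfspaces by means of step-linear and step-affine functions. These functions were later applied to separation \cite{Gor21}, preference relations \cite{Gor23} and faces \cite{Gor25}. A different approach, through maps with values in ordered vector spaces, has recently been developed by Scott \cite{Scott}.

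Our purpose is to give a simpler proof of the main results of Gorokhovik's paper \cite{Gor24}. These are the representation of an asymmetric conical halfspace by one step-linear function \cite[Theorem 42]{Gor24} and that of an asymmetric convex cone by a family of them \cite[Theorem 49]{Gor24}. The route taken there, whose outline goes back to \cite{HW,Klee}, has three parts. The cone is extended to a halfspace by a theorem of Kakutani--Tukey type. The halfspace is split into its open components (Archimedean classes), whose order and linear hulls are determined. Then a linear function is produced for each component, by the Hahn--Banach separation theorem in \cite{Gor24} or, alternatively, by a Dedekind cut as in H\"older's theorem. We replace all three parts by one construction: a maximal chain of convex cones containing the given one.

Section \ref{sec2} contains the only geometric lemma, which concerns two cones with no third cone between them. In Section \ref{sec3} we apply it along a maximal chain and obtain a step-linear function. This also proves the separation theorem that \cite{Gor24} quotes from \cite{Gor21}. In Section \ref{sec4} we deduce the two representation theorems. We take for granted only the Hausdorff maximal principle, the connectedness of $\R$, and the fact that a linear function on a subspace extends linearly to the whole space.

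The ingredients have classical relatives. Adjoining a ray to a cone and appealing to maximality is the usual device in the theory of semispaces. Lemma \ref{lem} is akin to Bonsall's theorem \cite{Bonsall} that a partially ordered vector space without nontrivial order ideals has dimension at most one. The link is that the order ideals of a cone are the lineality spaces of larger cones \cite[Theorem 3.7]{Scott}. The pattern of taking a maximal chain and showing that its jumps are one-dimensional is familiar from Ringrose's triangular forms of compact operators \cite{Ringrose}. What we add is the use of a maximal chain of \emph{cones}. For such a chain, totality and the Archimedean property of the order at a jump both come from the single equality \eqref{cover} below.

It remains to fix the terminology, which follows \cite{Gor24}. Let $X$ be a real vector space, with no topology, and let $\R_+:=[0,\infty)$. A \emph{cone} is a subset of $X$ stable under multiplication by positive reals. It is convex exactly when it is also stable under addition. A convex cone $K$ is \emph{asymmetric} if $0\notin K$, and it is a \emph{conical halfspace} if $X\setminus K$ is convex as well. With a convex cone $K$ one associates the vector subspace
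\[
L_K:=\{h\in X\mid K+\R h\subseteq K\}.
\]
For brevity, a convex cone containing the origin will be called a \emph{wedge}. For a wedge $C$ the subspace $L_C$ is the lineality space $C\cap(-C)$.

\section{Adjacent wedges}\label{sec2}

\begin{definition}
Wedges $A\subsetneq B$ are \emph{adjacent} if no wedge lies strictly between them. The pair $(A,B)$ is a \emph{step} if, in addition, $L_A\ne L_B$.
\end{definition}

\begin{lemma}\label{lem}
For every step $(A,B)$ there is a linear function $l:X\to\R$ such that for all $x\in L_B$
\begin{equation}\label{stepfun}
l(x)=0\iff x\in L_A,\qquad l(x)\ge 0\iff x\in A.
\end{equation}
\end{lemma}

\begin{proof}
Put $N:=L_B\setminus A$, so that $N\cup(-N)=L_B\setminus L_A\ne\varnothing$. Adjacency gives
\begin{equation}\label{cover}
B=A+\R_+y\quad\text{for every } y\in N.
\end{equation}
Thus for $y\in N$ and $z\in L_B$ we can write $-z=a+ty$ with $a\in A$ and $t\ge0$. For $z=y$ this yields $-y\in A$, so $N$ and $-N$ are disjoint. For arbitrary $z$ and small $\varepsilon>0$ it yields $(y+\varepsilon z)+\varepsilon a=(1-\varepsilon t)y\notin A$, whence
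\begin{equation}\label{open}
y+\varepsilon z\in N\quad\text{for all sufficiently small }\varepsilon>0.
\end{equation}
So $N$ and $-N$ meet every straight line of $L_B$ in open subsets of that line.

Now fix $y\in N$. For any $z\in L_B$ the line $z+\R y$ meets both $N$ and $-N$, because $z\pm\varepsilon^{-1}y=\pm\varepsilon^{-1}(y\pm\varepsilon z)\in\pm N$ by \eqref{open}. Being connected, the line is not covered by these two sets, and so it meets $L_A$. Hence $L_B=L_A\oplus\R y$. Let $l$ be a linear function on $X$ which vanishes on $L_A$ and has $l(y)=-1$. Since $y\notin A$ and $-y\in A$, a point $h+sy$ with $h\in L_A$ lies in $A$ exactly when $s\le0$. This gives \eqref{stepfun}.
\end{proof}

\section{Maximal chains of wedges and step-linear functions}\label{sec3}

\begin{definition}[\cite{GS,Gor24}]
A linearly ordered family $\cF$ of linear functions on $X$, possibly empty, is a \emph{cortege} if

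$(i)$ whenever some member of $\cF$ is nonzero at $x\in X$, there is a first such member, denoted by $l_x$;

$(ii)$ every member of $\cF$ equals $l_x$ for some $x\in X$.

\noindent The \emph{step-linear function} generated by $\cF$ is given by $u(x):=0$ if all members of $\cF$ vanish at $x$, and by $u(x):=l_x(x)$ otherwise.
\end{definition}

The following elementary rules are \cite[Proposition 41]{Gor24}. We include their proof.

\begin{proposition}\label{rules}
Let $u$ be step-linear, $x,y\in X$ and $t\in\R$. Then

$(a)$ $u(tx)=tu(x)$;

$(b)$ if $u(y)=0$, then $u(x+y)=u(x)$;

$(c)$ if $u(x)>0$ and $u(y)>0$, then $u(x+y)>0$.
\end{proposition}

\begin{proof}
For $t\neq0$ the same members of the cortege vanish at $x$ and at $tx$, which gives $(a)$. If $u(y)=0$, all members vanish at $y$, which gives $(b)$. For $(c)$, let $l$ be the earlier of $l_x$ and $l_y$. The members preceding $l$ vanish at $x+y$, while $l(x)$ and $l(y)$ are nonnegative and not both zero.
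\end{proof}

\begin{theorem}\label{core}
For every wedge $C\subseteq X$ there is a step-linear function $u$ such that $u\ge0$ on $C$ and $\{x\in X\mid u(x)=0\}=L_C$.
\end{theorem}

\begin{proof}
Among the wedges containing $C$, ordered by inclusion, choose a maximal chain $\cM$. It contains $C$ and $X$. By a step of $\cM$ we mean a step whose two wedges belong to $\cM$.

We claim that each $x\notin L_C$ lies in $L_B\setminus L_A$ for some step $(A,B)$ of $\cM$. Put
\[
A:=\bigcup\{D\in\cM\mid x\notin L_D\},\qquad B:=\bigcap\{D\in\cM\mid x\in L_D\}.
\]
As $\cM$ is a chain, $A$ and $B$ are wedges and $C\subseteq A\subseteq B$. Clearly $x\in L_B$. Also $x\notin L_A$, since otherwise $x$ and $-x$ would lie in a single member of the first family. Any wedge $D$ with $A\subseteq D\subseteq B$ is comparable with all members of $\cM$, so by maximality it belongs to $\cM$. It then equals $A$ if $x\notin L_D$, and $B$ if $x\in L_D$. Thus $(A,B)$ is a step of $\cM$, as claimed.

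For each step $(A,B)$ of $\cM$ choose a function $l_{A,B}$ as in Lemma \ref{lem}. Steps are pairs of consecutive members of a chain, so we may order them linearly from the top down: $(A',B')$ precedes $(A,B)$ when $B\subseteq A'$. In that case $l_{A',B'}$ vanishes on $L_B\subseteq L_{A'}$. Consequently,
\[
\text{for } x\in L_B\setminus L_A \text{ the first function not vanishing at } x \text{ is } l_{A,B}.
\]
The sets $L_B\setminus L_A$ are nonempty and cover $X\setminus L_C$, while all the functions vanish on $L_C$. Hence the functions $l_{A,B}$ are distinct and form a cortege, whose step-linear function $u$ vanishes exactly on $L_C$. Finally, $u\ge0$ on $C$ by \eqref{stepfun}, because $C\subseteq A$ for every step $(A,B)$ of $\cM$.
\end{proof}

\begin{example}
Let $C=\R^2_+$. A maximal chain is obtained by opening this quadrant counterclockwise up to the closed upper half-plane $P$, taking each sector without and then with its moving ray, and finally adding $\R^2$. This uncountable chain has only two steps: the addition of the negative $x_1$-axis, and the passage from $P$ to $\R^2$. They give $u(x)=x_2$ if $x_2\ne0$ and $u(x)=x_1$ otherwise.
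\end{example}

As a consequence we obtain the separation theorem for cones from \cite{Gor21}.

\begin{corollary}\label{sep}
If a convex cone $K$ does not meet a wedge $W$, then there is a step-linear function $u$ such that $u>0$ on $K$ and $u\le0$ on $W$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{core} to the wedge $C:=(K\cup\{0\})-W$. Then $u\ge0$ on $K$ and, by Proposition \ref{rules}$(a)$, $u\le0$ on $W$. If $u(x)=0$ for some $x\in K$, then $-x=k-w$ with $k\in K\cup\{0\}$ and $w\in W$. So $w=x+k\in K\cap W$, a contradiction.
\end{proof}

\section{Representation of conical halfspaces and of asymmetric convex cones}\label{sec4}

We can now prove Theorems 42 and 49 of \cite{Gor24}.

\begin{theorem}\label{half}
The asymmetric conical halfspaces in $X$ are precisely the sets
\[
H=\{x\in X\mid u(x)>0\}
\]
with $u$ step-linear. For every such representation, $L_H=\{x\in X\mid u(x)=0\}$.
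\end{theorem}

\begin{proof}
If $H$ is an asymmetric conical halfspace, then $X\setminus H$ is a wedge, and Corollary \ref{sep} applied to $H$ and $X\setminus H$ provides $u$.

Conversely, let $u$ be step-linear and $H=\{u>0\}$. By Proposition \ref{rules}, both $H$ and $X\setminus H=-\{u\ge0\}$ are convex cones, and $0\notin H$. If $u(h)=0$, then $u(x+th)=u(x)$ for all $x$ and $t$, so $h\in L_H$. If $u(h)\ne0$, then $h$ or $-h$ lies in $H$, so $0\in H+\R h$ and $h\notin L_H$.
\end{proof}

\begin{theorem}\label{main}
Let $K\subseteq X$ be an asymmetric convex cone, and let $\cU_K$ consist of all step-linear functions that are positive on $K$ and vanish on $L_K$. Then $\cU_K\ne\varnothing$ and
\begin{align}
K&=\{x\in X\mid u(x)>0\text{ for all }u\in\cU_K\},\label{eK}\\
L_K&=\{x\in X\mid u(x)=0\text{ for all }u\in\cU_K\}.\label{eL}
\end{align}
\end{theorem}

\begin{proof}
The inclusions $\subseteq$ hold by the definition of $\cU_K$.

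Let $y\notin K$. The ray $\R_+y$ misses $K$, and since $K+L_K=K$, so does the wedge $W:=L_K+\R_+y$. Corollary \ref{sep} gives a step-linear $u$ with $u>0$ on $K$ and $u\le0$ on $W$. Being odd, $u$ vanishes on the subspace $L_K$. Thus $u\in\cU_K$ and $u(y)\le0$. This proves \eqref{eK}, and the choice $y=0$ shows that $\cU_K\ne\varnothing$.

Suppose now that $u(h)=0$ for all $u\in\cU_K$. For $x\in K$ and $t\in\R$, Proposition \ref{rules} gives $u(x+th)=u(x)>0$ for all $u\in\cU_K$, so $x+th\in K$ by \eqref{eK}. Hence $h\in L_K$, which proves \eqref{eL}.
\end{proof}

\begin{remark}\label{rem}
The extension and structure theorems from which \cite{Gor24} derives these results can now be read off from them. For $u\in\cU_K$ the halfspace $H=\{u>0\}$ satisfies $K\subseteq H$ and $L_K\subseteq L_H$. This is the regular extension of \cite[Theorem 48]{Gor24}.

Next, let $H=\{u>0\}$, where $u$ is generated by a cortege $\cF$. In \cite{Gor24} a point $x\in H$ is said to \emph{dominate} $y\in H$ if $x-\lambda y\in H$ for some $\lambda>0$, and the \emph{open components} of $H$ are the classes of mutual dominance. If $l_x$ precedes or equals $l_y$, then $u(x-\lambda y)=l_x(x)-\lambda l_x(y)>0$ for small $\lambda>0$. Otherwise $u(x-\lambda y)=-\lambda l_y(y)<0$ for all $\lambda>0$. So the open components are the sets
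\[
\{x\in X_l\mid l(x)>0\},\qquad l\in\cF,
\]
where $X_l$ is the common kernel of the functions preceding $l$. They are linearly ordered by dominance, and each is a conical halfspace in its linear hull $X_l$ (cf.\ \cite[Corollary 26 and Theorem 30]{Gor24}).
\end{remark}

\section{Conclusions}

The representation of convex cones by step-linear functions reduces to one fact about adjacent wedges: their lineality spaces coincide or differ by one dimension. A maximal chain of wedges then supplies the linear functions, their order and their signs together. Halfspaces need no separate treatment, since Theorems \ref{half} and \ref{main} come from the same construction, and their internal geometric structure appears as a consequence of it (Remark \ref{rem}).

\begin{thebibliography}{10}

\bibitem{Bonsall}
Bonsall, F.F.: Sublinear functionals and ideals in partially ordered vector spaces. Proc. London Math. Soc. (3) \textbf{4}, 402--418 (1954)

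\bibitem{Gor21}
Gorokhovik, V.V.: Step-affine functions, halfspaces, and separation of convex sets with applications to convex optimization problems. Proc. Steklov Inst. Math. \textbf{313}(Suppl. 1), S83--S99 (2021)

\bibitem{Gor23}
Gorokhovik, V.V.: Internal structure and analytical representation of preference relations defined on infinite-dimensional real vector spaces. arXiv:2312.07714 (2023)

\bibitem{Gor24}
Gorokhovik, V.V.: Infinite-dimensional convex cones: internal geometric structure and analytical representation. arXiv:2411.16209 (2024)

\bibitem{Gor25}
Gorokhovik, V.V.: Characterizations of faces of convex sets in infinite-dimensional vector spaces. arXiv:2506.08742 (2025)

\bibitem{GS}
Gorokhovik, V.V., Shinkevich, E.A.: Geometric structure and classification of infinite-dimensional halfspaces. In: Algebraic Analysis and Related Topics. Banach Center Publ. \textbf{53}, 121--138 (2000)

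\bibitem{HW}
Hausner, M., Wendel, J.G.: Ordered vector spaces. Proc. Amer. Math. Soc. \textbf{3}, 977--982 (1952)

\bibitem{Klee}
Klee, V.L.: The structure of semispaces. Math. Scand. \textbf{4}, 54--64 (1956)

\bibitem{Ringrose}
Ringrose, J.R.: Super-diagonal forms for compact linear operators. Proc. London Math. Soc. (3) \textbf{12}, 367--384 (1962)

\bibitem{Scott}
Scott, M.S.: Convexity from order: a theory of faces and generalized separation. arXiv:2609.05775 (2026)

\end{thebibliography}

\end{document}
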